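\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}_\rho}
\newcommand{\NSDP}{\mathrm{NSDP}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of global convergence for an SQP-type method with least
constraint violation for nonlinear semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fu and Chen proposed a two-phase SQP-type method for nonlinear semidefinite
programs that may be infeasible, and described its accumulation points in five
theorems. We give one short, self-contained proof of all five. To each point we
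attach the least shift of the constraints that makes it feasible. A single
continuous residual then measures optimality at feasible and infeasible points
alike, and the theorems follow from a bound on this residual by the lengths of
the two computed directions. The proof needs neither directional derivatives of
the penalty function nor a lower bound on the step size. It uses only
continuously differentiable data, and does not assume that the constraint
violation converges.
\end{abstract}

\section{Introduction}\label{sec1}

This paper concerns the nonlinear semidefinite program (NSDP)
\begin{equation}\label{nsdp}
\min_{x\in\R^n}\ f(x)\qquad\text{s.t.}\quad h(x)=0,\quad G(x)\preceq0 .
\end{equation}
Here $f:\R^n\to\R$, $h:\R^n\to\R^l$ and $G:\R^n\to\Sy^m$ are continuously
differentiable, and $\Sy^m$ is the space of real symmetric matrices of order
$m$ with the semidefinite order $\preceq$. The feasible set may be empty.

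Globally convergent sequential quadratic programming (SQP) methods for
\eqref{nsdp} include those of Correa and Ram\'irez \cite{CR} and of Yamakawa
and Okuno \cite{YO}. The treatment of inconsistent constraints comes from
nonlinear programming. Burke and Han \cite{BH} relax the linearized constraints
by an amount computed in an auxiliary subproblem. Byrd, Curtis and Nocedal
\cite{BCN} and Burke, Curtis and Wang \cite{BCW} design penalty updates that
detect infeasibility quickly. Dai and Zhang \cite{DZ1,DZ2} study the
minimization of the objective over the points of least constraint violation.

Fu and Chen \cite{FC} bring these ideas to \eqref{nsdp}. They consider the
shifted problem
\begin{equation}\label{shifted}
\min_{x\in\R^n}\ f(x)\qquad\text{s.t.}\quad h(x)=r-s,\quad G(x)\preceq tI,
\end{equation}
and their algorithm generates iterates $x_k$, shifts $(r_k,s_k,t_k)$ and
nonincreasing penalty parameters $\rho_k$. Their main result
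\cite[Theorems 13--15, 17, 18]{FC} assumes no constraint qualification and has
three parts.
\begin{itemize}
\item Each accumulation point is stationary for the constraint violation.
\item If $\lim\rho_k>0$, each accumulation point is a Karush--Kuhn--Tucker
(KKT) point of \eqref{shifted} with the limiting shift.
\item If $\lim\rho_k=0$, each accumulation point of the iterates at which
$\rho_k$ decreases is a Fritz John (FJ) point of \eqref{shifted} with the
limiting shift, and Robinson's constraint qualification fails there.
\end{itemize}
The proof in \cite{FC}, which builds on \cite{BCW}, is the only one we know for
this algorithm. After well-definedness it passes through six lemmas, and then
treats four cases according to whether the limits of $\rho_k$ and of the
violation vanish.

We prove the same result for the same algorithm, with three simplifications.
\begin{itemize}
\item \emph{No distinction between feasible and infeasible limits.} We regard
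the least shift as a continuous function of $x$. The optimality conditions of
\eqref{nsdp} and \eqref{shifted} then become one equation $R(x,\rho,y)=0$,
where $R$ is continuous and positively homogeneous in the multipliers
$(\rho,y)$. All conclusions are read from the estimate \eqref{key}.
\item \emph{No estimate of the accepted step size.} We fix one trial step size
for all iterations and ask whether the line search rejected it. The resulting
inequality \eqref{trial} replaces the step size bound, the summation and the
three contradiction arguments of \cite[Lemmas 8, 10, 11]{FC}. It also removes
the need for second derivatives.
\item \emph{One construction of the FJ multiplier.} Whenever $\rho_k$
decreases, the larger of the two subproblem multipliers exceeds an explicit
constant. Normalizing it replaces the three separate constructions in
\cite[Theorems 15, 18]{FC}.
\end{itemize}

Several ingredients are inherited, and we prove them again here. Making $f$
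nonnegative so that the penalty values decrease is the shifted penalty function
of \cite{BCW}. Lemma~\ref{lem:step}(a),(b) consists of standard comparisons
that are also made in \cite{FC}; see \cite[Lemma 3.4]{OB} for a similar bound on
the direction. The calculation in Lemma~\ref{lem:mult} occurs, for vanishing
$\rho_k$, inside the proof of \cite[Theorem 15]{FC}. Normalizing multipliers is
classical, as is the analysis of Armijo's rule by a uniform model error; see
\cite{BE,MO} for the latter in the composite setting.

Section~\ref{sec2} introduces the residual and Section~\ref{sec3} recalls the
algorithm. Section~\ref{sec4} examines a single iteration, Section~\ref{sec5}
proves the convergence theorem, and Section~\ref{sec6} comments on its scope.

\section{Preliminaries}\label{sec2}

Write $g=\nabla f$ and $c=(h,G)$. The space $\R^l\times\Sy^m$ carries the inner
product $\langle(\mu,Y),(a,A)\rangle=\mu^Ta+\tr(YA)$, and $Dc(x)^*$ is the
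adjoint of the derivative $Dc(x)$. We write $\lambda_1$ for the largest
eigenvalue, $[\cdot]_+$ for the componentwise positive part, $\circ$ for the
componentwise product, and $e$ for the vector of ones. If $Y\succeq0\succeq A$,
then $\tr(YA)=-\|Y^{1/2}(-A)^{1/2}\|_F^2$. Hence the complementarity condition
$\tr(YA)=0$ is equivalent to $YA=0$, and we always use the second form.

The least value of $e^T(r+s)+t$ subject to $a=r-s$, $A\preceq tI$ and
$r,s,t\ge0$, and the unique minimizer, are respectively
\[
\theta(a,A):=\|a\|_1+[\lambda_1(A)]_+,\qquad
\sigma(a,A):=\bigl([a]_+,\,[-a]_+,\,[\lambda_1(A)]_+\bigr).
\]
Both maps are Lipschitz, and $\theta$ is convex. The constraint violation, the
least shift and the penalty function are
\[
v(x):=\theta(c(x)),\qquad (r(x),s(x),t(x)):=\sigma(c(x)),\qquad
P^\rho(x):=\rho f(x)+v(x).
\]
For $z\in\R^n$, let $\NSDP(z)$ denote problem \eqref{shifted} with the fixed
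shift $(r(z),s(z),t(z))$. The point $z$ is always feasible for $\NSDP(z)$. If
$v(z)=0$, then $\NSDP(z)$ is the original problem \eqref{nsdp}.

Multipliers lie in $\Y:=\{y=(\mu,Y)\in\R^l\times\Sy^m: Y\succeq0\}$, and we
measure them by $|y|:=\|\mu\|_\infty+\tr Y$. For $y\in\Y$,
\begin{equation}\label{holder}
\|Y\|_F\le|y|,\qquad \langle y,c(x)\rangle\le|y|\,v(x).
\end{equation}
Our residual is
\begin{equation}\label{res}
R(x,\rho,y):=\|\rho g(x)+Dc(x)^*y\|_\infty+\|Y(G(x)-t(x)I)\|_F .
\end{equation}
It is continuous, and positively homogeneous in $(\rho,y)$. The point $x$ is an
FJ point of $\NSDP(x)$ exactly when $R(x,\rho,y)=0$ for some nonzero
$(\rho,y)\in[0,\infty)\times\Y$. It is a KKT point with multiplier $y\in\Y$
exactly when $R(x,1,y)=0$.

The results of \cite{FC} also refer to two further residuals,
\begin{align*}
R^{fea}(x,y)&:=R(x,0,y)+\|(e-\mu)\circ r(x)\|_\infty
 +\|(e+\mu)\circ s(x)\|_\infty+|1-\tr Y|\,t(x),\\
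R^{opt}(x,\rho,y)&:=\|\rho g(x)+Dc(x)^*y\|_\infty+\|YG(x)\|_F .
\end{align*}
As in \cite{FC}, $x$ is \emph{stationary for $v$} if, for some $y$,
\begin{equation}\label{stat}
R^{fea}(x,y)=0,\qquad
y\in\U:=\{(\mu,Y)\in\Y:\ \|\mu\|_\infty\le1,\ \tr Y\le1\}.
\end{equation}
These are the KKT conditions for minimizing $v$, written with the slack
variables $r,s,t$. If moreover $v(x)>0$, then $x$ is an \emph{infeasible
stationary point} of \eqref{nsdp}.

\section{Description of algorithm}\label{sec3}

We recall \cite[Algorithm 1]{FC}. Put $f_k=f(x_k)$, and define
$g_k,h_k,G_k,c_k,v_k$ likewise. Let $J_k=Dc(x_k)$ and
$l_k^v(d)=\theta(c_k+J_kd)$. Our $p_k$, $\bar y_k$ and $\hat y_k$ are called
$d_k^{fea}$, $(\bar\mu_{k+1},\bar Y_{k+1})$ and
$(\hat\mu_{k+1},\hat Y_{k+1})$ in \cite{FC}.

Given $B_k^{fea}\succ0$, the first phase solves
\begin{equation}\label{qp1}
\begin{aligned}
\min_{d,r,s,t}\quad& e^T(r+s)+t+\tfrac12d^TB_k^{fea}d\\
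\text{s.t.}\quad& h_k+Dh(x_k)d=r-s,\quad G_k+DG(x_k)d\preceq tI,\quad r,s,t\ge0.
\end{aligned}
\end{equation}
Its solution $(p_k,r_k,s_k,t_k)$ consists of the minimizer $p_k$ of the strongly
convex function $l_k^v(d)+\frac12d^TB_k^{fea}d$ and the shift
\begin{equation}\label{shift}
(r_k,s_k,t_k)=\sigma(c_k+J_kp_k).
\end{equation}
Large slack variables give a Slater point of \eqref{qp1}. So there is a
multiplier $\bar y_k=(\bar\mu_k,\bar Y_k)$, and the KKT conditions read
\begin{equation}\label{kkt1}
\begin{gathered}
B_k^{fea}p_k+J_k^*\bar y_k=0,\qquad
\bar Y_k(G_k+DG(x_k)p_k-t_kI)=0,\qquad \bar y_k\in\U,\\
(e-\bar\mu_k)\circ r_k=0,\qquad (e+\bar\mu_k)\circ s_k=0,\qquad
(1-\tr\bar Y_k)\,t_k=0 .
\end{gathered}
\end{equation}

Given $B_k\succ0$, the second phase solves
\begin{equation}\label{qp2}
\begin{aligned}
\min_d\quad&\rho_kg_k^Td+\tfrac12d^TB_kd\\
\text{s.t.}\quad& h_k+Dh(x_k)d=r_k-s_k,\quad G_k+DG(x_k)d\preceq t_kI .
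\end{aligned}
\end{equation}
Since $p_k$ is feasible, there is a unique solution $d_k$. The algorithm takes
a Lagrange multiplier $\hat y_k=(\hat\mu_k,\hat Y_k)$, so that
\begin{equation}\label{kkt2}
\rho_kg_k+B_kd_k+J_k^*\hat y_k=0,\qquad
\hat Y_k(G_k+DG(x_k)d_k-t_kI)=0,\qquad \hat y_k\in\Y .
\end{equation}
As in \cite{FC}, a run of the algorithm includes these multipliers.
Remark~\ref{rem:mult} explains how to proceed if \eqref{qp2} has none.

Set $M_k:=\max\{|\bar y_k|,|\hat y_k|\}$ and $\Delta_k^v:=v_k-l_k^v(d_k)$. The
penalty parameter is updated in two stages:
\begin{align}
\rho_k'&=\begin{cases}
\min\Bigl\{\delta\rho_k,\ \dfrac{1-\epsilon}{|\bar y_k|+|\hat y_k|}\Bigr\}
 &\text{if }\rho_kM_k>1,\\
\rho_k&\text{otherwise,}\end{cases}\label{up1}\\
\rho_{k+1}&=\begin{cases}
\min\Bigl\{\delta\rho_k',\
 \dfrac{(1-\epsilon)\Delta_k^v}{g_k^Td_k+\frac12d_k^TB_kd_k}\Bigr\}
 &\text{if }\rho_k'g_k^Td_k>(1-\epsilon)\Delta_k^v,\\
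\rho_k'&\text{otherwise.}\end{cases}\label{up2}
\end{align}
The predicted decrease of $P^{\rho_{k+1}}$ is
$\Delta_k:=\Delta_k^v-\rho_{k+1}g_k^Td_k$, and the line search tests
\begin{equation}\label{armijo}
P^{\rho_{k+1}}(x_k+\alpha d_k)\le P^{\rho_{k+1}}(x_k)-\eta\alpha\Delta_k .
\end{equation}

\medskip
\noindent\textbf{Algorithm 1} (Fu and Chen). Choose $x_0\in\R^n$, $\rho_0>0$ and
$\epsilon,\delta,\eta,\gamma\in(0,1)$. For $k=0,1,\dots$:
\begin{enumerate}
\item Choose $B_k^{fea},B_k\succ0$. Solve \eqref{qp1} and then \eqref{qp2},
with multipliers $\bar y_k$ and $\hat y_k$.
\item If $d_k=0$, stop. Otherwise compute $\rho_{k+1}$ from \eqref{up1} and
\eqref{up2}.
\item Let $\alpha_k$ be the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ that
satisfies \eqref{armijo}, and set $x_{k+1}=x_k+\alpha_kd_k$.
\end{enumerate}

\section{Well-definedness}\label{sec4}

The following hypotheses are in force from now on. They are implied by
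Assumption~A of \cite{FC}, which asks for two continuous derivatives.

\medskip
\noindent\textbf{Assumption A.}
\begin{itemize}
\item[(A1)] $f$, $h$ and $G$ are of class $C^1$.
\item[(A2)] The iterates stay in a compact set $\Omega$.
\item[(A3)] The eigenvalues of all $B_k^{fea}$ and $B_k$ lie in a fixed interval
$[b_1,b_2]\subset(0,\infty)$.
\end{itemize}

The first lemma collects what we need about the two directions.

\begin{lemma}\label{lem:step}
There are a constant $\beta$ and a function $\omega\ge0$, with
$\omega(\alpha)\to0$ as $\alpha\downarrow0$, such that the following hold at
every iteration with $0<\rho_k\le\rho_0$.
\begin{itemize}
\item[(a)] We have $\|d_k\|\le\beta$ and
\begin{equation}\label{basic}
\tfrac{b_1}2\|p_k\|^2\le\Delta_k^v,\qquad
\tfrac{b_1}2\|d_k\|^2\le\tfrac{b_2}2\|p_k\|^2+\rho_kg_k^T(p_k-d_k).
\end{equation}
\item[(b)] If $d_k\ne0$, then $0<\rho_{k+1}\le\rho_k$,
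$\Delta_k\ge\epsilon\Delta_k^v$ and $\Delta_k>0$.
\item[(c)] If $d_k\ne0$, then \eqref{armijo} holds for every $\alpha\in(0,1]$
with $\omega(\alpha)\le(1-\eta)\Delta_k$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The constraints of \eqref{qp2}, and then a comparison of $p_k$ with $0$,
give
\[
l_k^v(d_k)\le l_k^v(p_k)\le v_k-\tfrac12p_k^TB_k^{fea}p_k .
\]
This yields the first inequality of \eqref{basic}. Comparing $d_k$ with $p_k$ in
\eqref{qp2} yields the second. Since $\Delta_k^v\le\max_\Omega v$, the first
inequality bounds $p_k$. The second then gives $\|d_k\|^2\le C(1+\|d_k\|)$ with
$C$ independent of $k$, which bounds $d_k$.

(b) As $d_k\neq0$, \eqref{basic} shows that
\begin{equation}\label{either}
\Delta_k^v>0\quad\text{or}\quad g_k^Td_k<0 .
\end{equation}
Clearly $0<\rho_k'\le\rho_k$. In the first branch of \eqref{up2} we have
$g_k^Td_k>0$, hence $\Delta_k^v>0$, and the formula gives
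$0<\rho_{k+1}\le\rho_k$ and $\rho_{k+1}g_k^Td_k\le(1-\epsilon)\Delta_k^v$. In
the second branch these inequalities hold by definition. The last of them says
that $\Delta_k\ge\epsilon\Delta_k^v$. Either alternative in \eqref{either} now
gives $\Delta_k>0$.

(c) The derivatives of $f$ and $c$ are uniformly continuous on the compact set
$\{x+d:x\in\Omega,\ \|d\|\le\beta\}$. So the first-order Taylor remainders of
$f$ and $c$ at $x_k$ along $\alpha d_k$ are $o(\alpha)$, uniformly in $k$. As
$\theta$ is Lipschitz and $\rho_{k+1}\le\rho_0$, there is a function $\omega$ as
stated, independent of $k$, with
\begin{align*}
P^{\rho_{k+1}}(x_k+\alpha d_k)
&\le\rho_{k+1}(f_k+\alpha g_k^Td_k)+l_k^v(\alpha d_k)+\alpha\omega(\alpha)\\
&\le P^{\rho_{k+1}}(x_k)-\alpha\Delta_k+\alpha\omega(\alpha).
\end{align*}
The second line uses $l_k^v(\alpha d_k)\le v_k-\alpha\Delta_k^v$, which holds by
convexity. The claim follows.
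\end{proof}

This justifies the line search and the stopping rule.

\begin{theorem}\label{thm:well}
In Algorithm~1 the parameters $\rho_k$ are positive and nonincreasing, and every
line search is finite. If the algorithm stops at $x_k$, then $x_k$ is stationary
for $v$ and is a KKT point of $\NSDP(x_k)$.
\end{theorem}

\begin{proof}
The first sentence follows from Lemma~\ref{lem:step} by induction. If $d_k=0$,
then $\Delta_k^v=0$, and so $p_k=0$ by \eqref{basic}. Now \eqref{shift},
\eqref{kkt1} and \eqref{kkt2} say that
$R^{fea}(x_k,\bar y_k)=R(x_k,1,\hat y_k/\rho_k)=0$.
\end{proof}

\section{Global convergence}\label{sec5}

Throughout this section Algorithm~1 generates an infinite sequence. We put
\[
\rho^*:=\lim_{k\to\infty}\rho_k,\qquad \K:=\{k:\rho_{k+1}<\rho_k\}.
\]

\begin{definition}\label{def:rcq}
\emph{Robinson's constraint qualification} holds for $\NSDP(x)$ at $x$ if the
rows of $Dh(x)$ are linearly independent and some $u\in\R^n$ satisfies
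\[
Dh(x)u=0,\qquad N:=G(x)-t(x)I+DG(x)u\prec0 .
\]
We call $x$ \emph{singular} if $R(x,0,y)=0$ for some nonzero $y\in\Y$.
\end{definition}

A singular point $x$ is an FJ point of $\NSDP(x)$ at which Robinson's constraint
qualification fails. Indeed, if $u$ is as above, then $R(x,0,y)=0$ gives
$\tr(YN)=-\mu^TDh(x)u=0$, so $Y=0$. Hence $\mu\ne0$ and $Dh(x)^T\mu=0$, and the
rows of $Dh(x)$ are dependent. The version in \cite{FC}, which also asks for
$\|u\|=1$, then fails as well.

We first show that both directions vanish in the limit.

\begin{lemma}\label{lem:zero}
We have $p_k\to0$ and $d_k\to0$. If $\rho^*=0$, then $\{v_k\}$ converges.
\end{lemma}

\begin{proof}
Adding a constant to $f$ does not change the algorithm, so assume $f\ge0$ on
$\Omega$. Then $\phi_k:=P^{\rho_{k+1}}(x_k)$ satisfies
\[
0\le\phi_{k+1}\le P^{\rho_{k+1}}(x_{k+1})\le\phi_k-\eta\alpha_k\Delta_k ,
\]
so $\{\phi_k\}$ converges. If $\rho^*=0$, so does $v_k=\phi_k-\rho_{k+1}f_k$.

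Fix $\alpha\in\{1,\gamma,\gamma^2,\dots\}$. At each iteration, either
$\alpha_k\ge\alpha$ or $\alpha$ violates \eqref{armijo}. Using the last display
in the first case and Lemma~\ref{lem:step}(c) in the second, we get
\begin{equation}\label{trial}
\Delta_k\le\max\Bigl\{\frac{\phi_k-\phi_{k+1}}{\eta\alpha},\
\frac{\omega(\alpha)}{1-\eta}\Bigr\}\qquad\text{for all }k .
\end{equation}
Letting $k\to\infty$ and then $\alpha\downarrow0$ gives $\Delta_k\to0$, and so
$\Delta_k^v\to0$ by Lemma~\ref{lem:step}(b). Since $\{\rho_k\}$ converges and
$\{g_k^Td_k\}$ is bounded, we also have
\[
\rho_kg_k^Td_k=\Delta_k^v-\Delta_k+(\rho_k-\rho_{k+1})g_k^Td_k\to0 .
\]
The two inequalities \eqref{basic} now give $p_k\to0$ and $d_k\to0$ in turn.
\end{proof}

Next, the penalty update bounds the multipliers from above when it leaves
$\rho_k$ unchanged, and from below when it does not.

\begin{lemma}\label{lem:mult}
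If $k\notin\K$, then $M_k\le1/\rho_k$. If $k\in\K$, then
$M_k>\kappa:=\min\{1-\epsilon,\,1/\rho_0\}$.
\end{lemma}

\begin{proof}
The first claim is immediate from \eqref{up1}. For the second, let
$M_k\le\kappa$. Then $\rho_k'=\rho_k$. Since $|\bar y_k|<1$, the second line of
\eqref{kkt1} gives $(r_k,s_k,t_k)=0$. By \eqref{qp2} and \eqref{kkt2} it follows
that $\Delta_k^v=v_k$ and $\langle\hat y_k,c_k+J_kd_k\rangle=0$. Multiplying the
first equation of \eqref{kkt2} by $d_k^T$ and using \eqref{holder}, we obtain
\[
\rho_kg_k^Td_k\le-\langle\hat y_k,J_kd_k\rangle
=\langle\hat y_k,c_k\rangle\le|\hat y_k|\,v_k\le(1-\epsilon)\Delta_k^v .
\]
Thus \eqref{up2} gives $\rho_{k+1}=\rho_k$, that is, $k\notin\K$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let Algorithm~1 generate an infinite sequence under Assumption~A.
\begin{itemize}
\item[(a)] We have $R^{fea}(x_k,\bar y_k)\to0$, and every accumulation point of
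$\{(x_k,\bar y_k)\}$ satisfies \eqref{stat}. If $x_k\to x^*$ along a
subsequence, then $x^*$ is stationary for $v$, and
$(r_k,s_k,t_k)\to(r(x^*),s(x^*),t(x^*))$ along that subsequence.
\item[(b)] Let $\rho^*>0$. Then $\{\hat y_k\}$ is bounded, and every
accumulation point $(x^*,y^*)$ of $\{(x_k,\hat y_k/\rho_k)\}$ satisfies
$R(x^*,1,y^*)=0$. Hence every accumulation point $x^*$ of $\{x_k\}$ is a KKT
point of $\NSDP(x^*)$. If also $v_k\to0$, then
$R^{opt}(x_k,\rho_k,\hat y_k)\to0$.
\item[(c)] Let $\rho^*=0$. Then $\K$ is infinite, and every accumulation point
$x^*$ of $\{x_k\}_{k\in\K}$ is singular. Hence it is an FJ point of $\NSDP(x^*)$
at which Robinson's constraint qualification fails.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\tau_k:=\|p_k\|+\|d_k\|$, which tends to $0$ by Lemma~\ref{lem:zero}. All
implied constants below are independent of $k$. Since $\sigma$ is Lipschitz and
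$\{J_k\}$ is bounded, \eqref{shift} gives
\begin{equation}\label{close}
(r_k,s_k,t_k)=(r(x_k),s(x_k),t(x_k))+O(\tau_k).
\end{equation}
So the matrices multiplying $\bar Y_k$ in \eqref{kkt1} and $\hat Y_k$ in
\eqref{kkt2} are both of the form $G_k-t(x_k)I+O(\tau_k)$. Moreover
$B_k^{fea}p_k$ and $B_kd_k$ are $O(\tau_k)$, and $|\bar y_k|\le2$. Substituting
in \eqref{kkt1} and \eqref{kkt2} yields
\begin{equation}\label{key}
R(x_k,0,\bar y_k)\le R^{fea}(x_k,\bar y_k)=O(\tau_k),\qquad
R(x_k,\rho_k,\hat y_k)=O\bigl((1+M_k)\tau_k\bigr).
\end{equation}

(a) This follows from \eqref{close} and \eqref{key}, because $R^{fea}$ and the
least shift are continuous and $\U$ is compact.

(b) For $k\in\K$ we have $\rho_{k+1}\le\delta\rho_k$, so $\K$ is finite. By
Lemma~\ref{lem:mult}, $\{M_k\}$ is bounded. Thus
$R(x_k,\rho_k,\hat y_k)\to0$ by \eqref{key}, and dividing by $\rho_k\ge\rho^*$
gives $R(x_k,1,\hat y_k/\rho_k)\to0$. The KKT assertions follow by continuity.
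The last assertion follows from
\[
R^{opt}(x_k,\rho_k,\hat y_k)\le R(x_k,\rho_k,\hat y_k)+\|\hat Y_k\|_F\,t(x_k)
\le R(x_k,\rho_k,\hat y_k)+M_kv_k .
\]

(c) The set $\K$ is infinite because every $\rho_k$ is positive. For $k\in\K$
choose $y_k\in\{\bar y_k,\hat y_k\}$ with $|y_k|=M_k$. For either choice,
\eqref{key} and the boundedness of $\{g_k\}$ give
$R(x_k,0,y_k)=O(\rho_k+(1+M_k)\tau_k)$. Since $M_k>\kappa$ by
Lemma~\ref{lem:mult}, dividing by $M_k$ gives
\[
R(x_k,0,y_k/M_k)=O(\rho_k+\tau_k)\to0\qquad(k\in\K).
\]
Take a subsequence of $\K$ along which $x_k\to x^*$ and $y_k/M_k$ converges to
some $y^*$ in the compact set $\{y\in\Y:|y|=1\}$. Then $y^*\ne0$ and
$R(x^*,0,y^*)=0$.
\end{proof}

By part (a), $\NSDP(x^*)$ is problem \eqref{shifted} with the limit of the
computed shifts, which is the shifted problem used in \cite{FC}. If $v_k\to0$,
it is problem \eqref{nsdp}. If $\lim v_k>0$, then $x^*$ is an infeasible
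stationary point, again by (a). Table~\ref{tab} therefore accounts for all five
convergence theorems of \cite{FC}. The last sentence of Lemma~\ref{lem:zero}
also gives \cite[Lemma 12]{FC}: when $\rho^*=0$, feasible and infeasible
accumulation points cannot both occur.

\begin{table}[ht]
\centering\small
\caption{The theorems of \cite{FC} as cases of Theorem~\ref{thm:main}. Rows with
$\rho^*=0$ concern accumulation points along $\K$; RCQ is Robinson's constraint
qualification.}\label{tab}
\medskip
\begin{tabular}{@{}lllll@{}}
\toprule
In \cite{FC}&$\rho^*$&$\lim v_k$&Conclusion&Part\\
\midrule
Theorem 13&any&---&$R^{fea}\to0$; stationary for $v$&(a)\\
Theorem 14&$>0$&$=0$&$R^{opt}\to0$; KKT point of \eqref{nsdp}&(b)\\
Theorem 15&$=0$&$=0$&FJ point of \eqref{nsdp}; RCQ fails&(c)\\
Theorem 17&$>0$&$>0$&infeasible stationary; KKT point of \eqref{shifted}&(a), (b)\\
Theorem 18&$=0$&$>0$&infeasible stationary; FJ point of \eqref{shifted}; RCQ fails&(a), (c)\\
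\bottomrule
\end{tabular}
\end{table}

The two remarks below are not needed for these results.

\begin{remark}\label{rem:inf}
If $(x,y)$ satisfies \eqref{stat} and $v(x)>0$, then the last three terms of
$R^{fea}$ force $y\ne0$, so $x$ is singular. By part (a), the conclusion of
\cite[Theorem 18]{FC} thus holds at every infeasible accumulation point,
whatever the value of $\rho^*$ and without restriction to $\K$.
\end{remark}

\begin{remark}\label{rem:mult}
The algorithm of \cite{FC} presupposes a multiplier for \eqref{qp2}, but one need
not exist. Take $n=1$, $f(x)=x$, $h\equiv0$,
$G(x)=\left(\begin{smallmatrix}0&x\\x&-1\end{smallmatrix}\right)$ and $x_0=0$.
Then $t_0=0$ and $d_0=0$, and \eqref{kkt2} requires both $(\hat Y_0)_{12}=0$ and
$\rho_0+2(\hat Y_0)_{12}=0$.

The algorithm is easily completed at such an iteration. By the Fritz John
theorem \cite[Section 3.1]{BS}, there is always a nonzero
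$(\lambda,y)\in[0,\infty)\times\Y$ with
$\lambda(\rho_kg_k+B_kd_k)+J_k^*y=0$ and $Y(G_k+DG(x_k)d_k-t_kI)=0$. If
\eqref{kkt2} has no solution, then $\lambda=0$. Let $\hat y_k$ be a positive
multiple of $y$ with $|\hat y_k|>1/\rho_k$. If $d_k=0$, then $p_k=0$ and the
algorithm stops at a singular point. Otherwise $k\in\K$ and $M_k>\kappa$, so all
three lemmas remain true. Theorem~\ref{thm:main} remains true as well. Part (a)
does not use \eqref{kkt2}, and in part (b) there are only finitely many such
$k$. In part (c) the estimate $R(x_k,0,\hat y_k)=O(M_k\tau_k)$ replaces the
second half of \eqref{key} at these $k$.
\end{remark}

\section{Concluding remarks}\label{sec6}

The convergence of the method of Fu and Chen rests on three facts. The two
directions tend to zero, their lengths bound one homogeneous residual, and the
penalty update tells us whether to divide that residual by $\rho_k$ or by $M_k$.
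Feasibility of the limit plays no part in the argument. It only decides whether
$\NSDP(x^*)$ is the original problem.

Like the theorems of \cite{FC}, Theorem~\ref{thm:main} gives first-order
conditions at accumulation points. It implies that some accumulation point
$x^*$ is both stationary for $v$ and an FJ point of $\NSDP(x^*)$, so the limit
has these properties whenever $\{x_k\}$ converges. Neither analysis proves that
the whole sequence converges or that $x^*$ minimizes $v$.

\end{document}
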